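# Conjunctive Queries over Trees with Joins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conjunctive queries that combine navigation in a tree, by XPath axes or any MSO-definable binary relations, with joins over arbitrary stored relations. We classify their *shapes*, which record where the two kinds of atoms may occur. A *contraction* of a shape is an ordinary join obtained by turning each navigation edge into an equality or deleting it. All Boolean queries of a shape can be evaluated in time quasi-linear in the data if all its contractions are acyclic and, under the hyperclique hypothesis, only then. For binary stored relations, this means that no cycle contains three join edges. A class of shapes of bounded arity has polynomial data complexity of bounded degree if its contractions have bounded treewidth and, unless the $k$-clique problems have such a bound, only then. Finally, under the same assumption, we replace trees by an arbitrary infinite hereditary class of graphs, with first-order navigation given by tables. The criterion stays the same if the class is monadically dependent. Otherwise it becomes bounded treewidth of the whole shape.

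## 1. Introduction

Cycles make conjunctive queries expensive, except when the data is a tree. Gottlob, Koch and Schulz [2006] proved that every conjunctive query over the XPath axes is equivalent to a union of acyclic queries. Cycles of axis atoms may therefore cost time exponential in the query, but they do not raise the degree of the polynomial in the data.

Most queries that navigate a hierarchy also perform joins, and the rewriting then gives no such guarantee. It creates atoms between variables that were not adjacent, and these may form new cycles with the joins. Several lines of work meet at this problem.

**XML queries with value joins.** An XPath data comparison closes a cycle consisting of navigation and two lookups of a common value. Bojańczyk and Parys [2011] evaluate XPath with such comparisons in time linear in the document. Chen et al. [2022] give size bounds and join algorithms for tree patterns combined with relations.

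**Comparisons and intervals.** A linear order is a row of siblings, so order comparisons are a form of navigation. Adding them to acyclic queries makes evaluation W[1]-hard [Papadimitriou and Yannakakis 1999], although quasi-linear time remains possible under an acyclicity condition [Wang and Yi 2022]. The work closest to ours in method is that of Abo Khamis et al. [2022]. They reduce queries with interval intersections to and from finite sets of ordinary joins, and characterize the quasi-linear cases.

**Restrictions on the query.** When all relations are arbitrary, tractability is governed by treewidth for bounded arity [Grohe et al. 2001] and by submodular width in general [Marx 2013]. Ganian et al. [2017] also admit large parts from a tractable constraint language, provided each part meets the rest in few variables.

**Restrictions on the data.** When all relations come from a structure of bounded twin-width, the form of the query no longer matters for fixed-parameter tractability [Hatzel et al. 2023; Jonsson et al. 2025]. For first-order logic on hereditary graph classes, the limit of this phenomenon is now known to be monadic dependence [Dreier et al. 2024; 2026a; 2026b]. These results do not allow arbitrary stored relations.

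### Contributions

We address three questions.

1. Which cycles of navigation and joins permit quasi-linear evaluation?
2. Which width measure replaces treewidth?
3. Which structures, apart from trees, make navigation cheaper than joining?

The *shape* of a query has *join edges* for its stored atoms and *navigation edges* for its navigational atoms. A *contraction* arises by contracting some navigation edges and deleting the others. The *equality width* of a shape is the largest treewidth of a contraction. Navigation can simulate equality, so a shape is at least as hard as its contractions. We show that contractions are the only obstructions.

The hypotheses below are stated in Section 2 and are used only for lower bounds. A class of shapes has *bounded exponent* if there is one constant $c$ such that each of its Boolean queries can be evaluated in time $O(N^c)$ on databases of size $N$.

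**Theorem 1.1.** *Assume the hyperclique hypothesis. All Boolean queries of shape $S$, with MSO navigation over trees, can be evaluated in quasi-linear time if and only if all contractions of $S$ are acyclic. For arity at most two, this holds if and only if every cycle of $S$ has at most two join edges.*

**Theorem 1.2.** *Assume the clique hypothesis. A class of shapes of bounded arity has bounded exponent, with MSO navigation over trees, if and only if it has bounded equality width.*

Both lower bounds need just one axis, which can be any of the seven in [Gottlob et al. 2006] except *Following*.

**Theorem 1.3.** *Assume the clique hypothesis. Let $\mathcal G$ be an infinite hereditary class of graphs and $\mathcal S$ a class of shapes of bounded arity. Let navigation be first-order definable in labeled graphs from $\mathcal G$, with the defined relations supplied as tables. Then $\mathcal S$ has bounded exponent if and only if*

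- *$\mathcal S$ has bounded treewidth, or*
- *$\mathcal G$ is monadically dependent and $\mathcal S$ has bounded equality width.*

| Class of shapes | Trees | Monadically dependent $\mathcal G$ | Other $\mathcal G$ |
|---|---|---|---|
| bounded treewidth | bounded | bounded | bounded |
| unbounded treewidth, bounded equality width | bounded | bounded | unbounded |
| unbounded equality width | unbounded | unbounded | unbounded |

*Table I. Exponents under the assumptions of Theorems 1.2 and 1.3.*

The main tool is a data-dependent counterpart of the acyclic rewriting. The satisfactions of a tree query split into polylogarithmically many sets, each defined by constraints on a forest *contained in the original query graph*. This also expresses the exact exponent of every shape in terms of ordinary joins (Theorem 3.4), and gives a dichotomy for unbounded arity (Corollary 3.5).

Like Grohe et al. [2001] and Marx [2013], we classify shapes. An individual query may be easier than its shape (Remark 5.3), and we do not classify individual queries. We also make no claim of polynomial dependence on the query, since evaluation is already NP-hard without joins [Gottlob et al. 2006].

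Section 2 fixes notation, and Section 3 develops the decomposition. Sections 4 and 5 prove the upper and lower bounds of Theorems 1.1 and 1.2. Section 6 proves Theorem 1.3.

## 2. Preliminaries

Trees are finite, ordered, unranked and labeled. The set $\mathbf{Ax}$ consists of *Child* and *NextSibling*, their transitive and reflexive-transitive closures, and *Following*. A *navigational atom* is a formula $\varphi(x)$ or $\varphi(x,y)$ of monadic second-order logic (MSO) over the labels and axes.

A *database* is a tree together with *stored relations* on its nodes, listed tuple by tuple. Data values can be represented by additional, specially labeled nodes. The size of the database is $N$. A *query* is a conjunction of navigational and stored atoms, and a *satisfaction* is an assignment of nodes to variables that makes all atoms true. To evaluate a (Boolean) query is to decide whether it has a satisfaction.

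Time bounds refer to a fixed query on a RAM. The notation $\tilde O$ hides a power of $\log N$, which may depend on the query, and *quasi-linear* means $\tilde O(N)$. The *exponent* of a problem is the infimum of all $c\ge1$ for which it is solvable in time $O(N^c)$.

The *primal graph* of a hypergraph $H$ connects vertices that share an edge, and $\mathrm{tw}(H)$ is its treewidth. The hypergraph is *cyclic* if its primal graph has a chordless cycle of length at least four or a clique contained in no edge [Beeri et al. 1983]. In the *join problem* of $H$ we are given a relation for every edge and ask for an assignment that satisfies them all.

**Definition 2.1.** A *shape* is a triple $S=(V,\mathcal E,D)$. The *join edges* $\mathcal E$ are nonempty subsets of $V$ and include all singletons. The *navigation edges* form a graph $D$ on $V$. A query with variables $V$ *has shape $S$* if

1. the variable sets of its stored atoms, together with the singletons, are exactly the join edges, and
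2. each navigational atom on two variables lies on an edge of $D$.

A navigation edge may thus carry several atoms or none. We write $G_S$ for the primal graph of $(V,\mathcal E)$ and $|D|$ for the number of navigation edges. The *treewidth* of $S$ is that of $G_S\cup D$, its *arity* is the largest size of a join edge, and its *exponent* is the supremum of the exponents of its queries.

**Definition 2.2.** For a family $\Lambda$ of subsets covering $V$, let $S/\Lambda$ be the hypergraph with vertex set $\Lambda$ and edges
$$E/\Lambda=\{C\in\Lambda : C\cap E\ne\emptyset\},\qquad E\in\mathcal E.$$
If $P$ partitions $V$ into sets that are connected in $D$, then $S/P$ is a *contraction* of $S$. The *equality width* $\mathrm{ew}(S)$ is the maximum treewidth of a contraction.

The *hyperclique hypothesis* says that for no $k\ge3$ can one decide in quasi-linear time whether a $(k-1)$-uniform hypergraph, given by its list of edges, has $k$ vertices all of whose $(k-1)$-subsets are edges. The case $k=3$ is triangle detection.

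The *clique hypothesis* says that the exponents of the $k$-clique problems are unbounded. It is the nonuniform version of FPT $\neq$ W[1] and follows from the Exponential Time Hypothesis (ETH), cf. [Chen et al. 2006].

**Proposition 2.3 (known results).**

(a) *The solutions of an acyclic join problem can be counted in time $\tilde O(N)$, by the method of* [Yannakakis 1981].

(b) *For a join problem of treewidth $t$ with domains of size at most $d$, dynamic programming counts the solutions in time $\tilde O(N+d^{t+1})$. The same holds when values have weights in $\{0,\pm1\}$ and each solution counts as the product of its weights.*

(c) [Brault-Baron 2013] *Under the hyperclique hypothesis, no cyclic join problem is solvable in quasi-linear time.*

(d) [Grohe et al. 2001] *For every $k$ there is a $t$ such that, for every graph $G$ of treewidth at least $t$, the $k$-clique problem on $n$ vertices reduces in time $O(n^4)$ to the join problem of $G$ with domains of size $O(n^2)$.*

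## 3. Nestings

**Definition 3.1.** A *nesting* of a graph $D$ is a family $\Lambda$ of connected vertex sets, called *clusters*, that contains all singletons and in which any two clusters are disjoint or comparable by inclusion.

An *equality system* on $\Lambda$ consists of a finite set $U_x$ for each vertex $x$ and a function $g_{C,x}$ on $U_x$ whenever $x\in C\in\Lambda$, where $g_{\{x\},x}$ is the identity. Its *solutions* are the assignments $\theta$ with $\theta(x)\in U_x$ for all $x$ and
$$g_{C,x}(\theta(x))=g_{C,y}(\theta(y))\qquad\text{for all }C\in\Lambda\text{ and }x,y\in C.$$

**Theorem 3.2.** *Let $Q$ consist of navigational atoms on a graph $D$. Given a tree with $n$ nodes, one can compute in time $\tilde O(n)$ a list of $O((1+\log n)^{|D|})$ equality systems on nestings of $D$ whose solution sets partition the satisfactions of $Q$.*

The proof labels nodes along a balanced decomposition, an idea used for MSO queries by Courcelle and Vanicat [2003].

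*Proof.* Pass to the first-child/next-sibling encoding, a binary tree on the same nodes. Represent it by the labels occurring in $Q$ and the relations "lies in the left subtree of" and "lies in the right subtree of". The atoms of $Q$ become MSO formulas of some quantifier rank $q$. Let $\mathrm{tp}(u,v)$ be the rank-$q$ MSO type of a pair of nodes. There are finitely many types.

If $c$ lies on the path between $u$ and $v$, then $\mathrm{tp}(u,v)$ is a computable function of $\mathrm{tp}(u,c)$ and $\mathrm{tp}(c,v)$. This is the composition theorem for MSO (see [Makowsky 2004]), applied to the at most three components left by deleting $c$. The types of all pairs at distance at most one are given by finitely many unary MSO queries, so they can be computed in linear time [Flum et al. 2002].

We define connected *regions* at levels $0,\dots,L$, where $L=\lceil\log_2 n\rceil$. The only region at level $0$ is the whole tree. In each region choose a centroid $c$, a node whose deletion leaves components of at most half the size. These components and $\{c\}$ are its at most four subregions at the next level. All regions at level $L$ are singletons.

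Let $\rho_i(u)$ be the region of $u$ at level $i$, and let $c$ be its centroid. The *color* of $u$ at level $i$ consists of $\mathrm{tp}(u,c)$, $\mathrm{tp}(c,u)$ and, if $i<L$, the number of the subregion containing $u$. Traversing each region from its centroid gives all colors in time $O(n\log n)$.

The *profile* of an assignment $\theta$ records two things for every edge $e=xy$ of $D$. One is the largest level $\ell_e$ with
$$\rho_{\ell_e}(\theta(x))=\rho_{\ell_e}(\theta(y)).\tag{1}$$
The other is the pair of colors of $\theta(x)$ and $\theta(y)$ at that level. There are $O((1+\log n)^{|D|})$ possible profiles. The centroid of the region in (1) lies on the path between the two nodes, so the profile determines the truth of all binary atoms.

Keep the profiles that make these atoms true and that have different subregion numbers on each edge with $\ell_e<L$. Fix one of them. An assignment has this profile exactly when it has the prescribed colors and satisfies all equations (1). Let $U_x$ consist of the nodes that have the colors prescribed for $x$ and satisfy the atoms on $x$ alone.

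Let $\Lambda$ consist of the components of the graphs $(V,\{e:\ell_e\ge i\})$, for $0\le i\le L+1$. This is a nesting. For a cluster $C$ with several elements, let $i(C)$ be the largest $i$ for which it is a component, and put $g_{C,x}=\rho_{i(C)}$.

Regions are nested, so the equations (1) force all members of $C$ into one region at level $i(C)$. Conversely, every edge $e$ lies in a cluster $C$ with $i(C)\ge\ell_e$, so the equations of the system imply (1). The solutions are therefore exactly the satisfactions with the given profile. $\square$

The next lemma explains why clusters are required to be connected.

**Lemma 3.3.** *Every equality system on a nesting of $D$ is equivalent to a conjunction of unary constraints and binary constraints on the edges of a forest $F\subseteq D$.*

*Proof.* Process the clusters by increasing size, starting with no edges. When $C$ is reached, every chosen edge that touches $C$ lies inside it. Extend these edges to a spanning tree of $D[C]$. The result is a forest $F$ in which every cluster is connected. By transitivity it suffices to impose the equations of $C$ on the edges of $F$ inside $C$. $\square$

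We can now reduce every shape to and from ordinary joins, following the pattern of [Abo Khamis et al. 2022].

**Theorem 3.4.** *Let $S=(V,\mathcal E,D)$ be a shape and $c\ge1$. All queries of shape $S$ can be evaluated in time $\tilde O(N^c)$ if and only if the join problem of $S/\Lambda$ is solvable in that time for every nesting $\Lambda$ of $D$. In particular, the exponent of $S$ is the largest exponent of these join problems.*

*Proof.* "$\Leftarrow$". Apply Theorem 3.2 to the navigational atoms of the query, and consider one of the systems, with nesting $\Lambda$. For $E\in\mathcal E$, let $R_E$ contain the assignments to $E$ that satisfy the stored atoms with variable set $E$. It has at most $N$ elements.

Keep those $s\in R_E$ that respect the sets $U_x$ and for which, for every $C\in E/\Lambda$, all $x\in C\cap E$ give the same value $g_{C,x}(s(x))$. Replace $s$ by the tuple of these values. This yields an instance of size $O(N)$ on $S/\Lambda$.

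In a solution of this instance, the singleton clusters define an assignment $\theta$. The edges $\{x\}/\Lambda$ force the value of $C$ to equal $g_{C,x}(\theta(x))$ for every $x\in C$. Hence the solutions correspond bijectively to the satisfactions of the query that solve the system. There are polylogarithmically many systems.

"$\Rightarrow$". Take an instance on $S/\Lambda$. For a variable $x$, list the clusters containing it as $C_1\supset\dots\supset C_{d_x}=\{x\}$. For a tuple $s$ on an edge $E/\Lambda$ with $x\in E$, put
$$s_x=\big((C_1,s(C_1)),\dots,(C_{d_x},s(C_{d_x}))\big).$$
The tree consists of all prefixes of all these sequences, with the empty sequence as root. The stored relation on $E$ consists of the tuples $(s_x)_{x\in E}$. The database has size $O(N)$.

If the ends of a navigation edge $xy$ lie in exactly $d\geq1$ common clusters, put on it the atom "go $d_x-d$ steps up from $x$ and then $d_y-d$ steps down to $y$". It says that the two sequences agree on all common clusters. Each cluster is connected, so these atoms hold exactly when every cluster receives the same value from all its members. Thus the query is true if and only if the instance has a solution. $\square$

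**Corollary 3.5.** *Assume ETH, and let $\mathcal S$ be a recursively enumerable class of shapes of any arities. Evaluating its queries over trees is fixed-parameter tractable, with the query as parameter, if and only if the hypergraphs $S/\Lambda$, for $S\in\mathcal S$ and $\Lambda$ a nesting, have bounded submodular width.*

*Proof.* Marx [2013] proved this equivalence for the join problems of any recursively enumerable class of hypergraphs. Both reductions above are effective in the query, and their polylogarithmic overhead is at most $f(|Q|)\cdot N$ for a computable $f$. For the lower bound, a pair $(S,\Lambda)$ that produces a given hypergraph is found by enumeration. $\square$

## 4. Tractability Results

Theorem 3.4 involves all nestings. We now show that partitions suffice to recognize quasi-linear time and, for bounded arity, bounded exponent.

**Lemma 4.1.** *If all contractions of $S$ are acyclic, then so is $S/\Lambda$ for every nesting $\Lambda$.*

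*Proof.* Suppose $S/\Lambda$ is cyclic. Let $\Lambda'$ be the vertex set of a chordless cycle of length at least four, or a minimal clique contained in no edge.

Assume that $C\subsetneq C'$ both belong to $\Lambda'$. Every edge containing $C$ contains $C'$. In the case of a cycle, $C'$ is therefore one of the two neighbors of $C$ and is adjacent to the other, which gives a chord. In the case of a clique, some edge contains $\Lambda'\setminus\{C'\}$ by minimality. It contains $C$ and hence all of $\Lambda'$. Both cases are contradictory.

So the members of $\Lambda'$ are disjoint, and adding singletons extends them to a partition $P$ into connected sets. Whether given clusters share an edge depends only on the join edges that meet them. Thus $\Lambda'$ also witnesses that $S/P$ is cyclic. $\square$

**Theorem 4.2.** *If all contractions of $S$ are acyclic, then the satisfactions of every query of shape $S$ can be counted in time $\tilde O(N)$.*

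*Proof.* The first reduction in Theorem 3.4 preserves the total number of solutions. Apply Lemma 4.1 and Proposition 2.3(a). $\square$

For example, every query with at most two non-unary stored atoms has quasi-linear data complexity, whatever its navigational part.

A shape of arity at most two is a multigraph with two kinds of edges, once singleton edges are ignored. As usual, a cycle does not repeat vertices.

**Proposition 4.3.** *A shape of arity at most two has a cyclic contraction if and only if it has a cycle with at least three join edges.*

*Proof.* Contracting the navigation edges of such a cycle leaves a cycle of length at least three. Conversely, a cyclic contraction contains a cycle through at least three classes of the partition. Choose a join edge for each of its edges, and connect consecutive ones by a navigation path inside their common class. $\square$

In view of Lemma 3.3, we define the *forest width*
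$$\mathrm{fw}(S)=\max\{\mathrm{tw}(G_S\cup F): F\subseteq D\text{ is a forest}\}.$$

**Lemma 4.4.** *There is a polynomial $p$ such that $\mathrm{ew}(S)\le\mathrm{fw}(S)\le p(\mathrm{ew}(S))$ for all shapes $S$.*

*Proof.* The primal graph of a contraction $S/P$ is a minor of $G_S\cup F$, where $F$ consists of spanning trees of the classes of $P$. This gives the first inequality.

Let $h=\mathrm{ew}(S)$. Take a wall $W$, which is planar and has maximum degree three, with treewidth greater than $h$ and $O((h+1)^2)$ vertices. Form $J$ by replacing every edge $uv$ of $W$ by a new four-cycle $a,b,a',b'$ and the edges $ua$ and $a'v$. Then $J$ is again planar of maximum degree three.

By the polynomial grid theorem [Chekuri and Chuzhoy 2016], there is a polynomial $p$ such that every graph of treewidth greater than $p(h)$ has $J$ as a minor. Because of the degree bound, such a graph contains a subdivision of $J$.

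Suppose $G_S\cup F$ contains such a subdivision for a forest $F\subseteq D$. Each subdivided four-cycle has an edge outside $F$, which must belong to $G_S$. Mark one such edge, and keep only the $a$–$a'$ path of the cycle that contains it. We obtain a subdivision of $W$ with one marked edge on every subdivided edge. Deleting the marked edges leaves disjoint trees $X_u$, one for each vertex $u$ of $W$.

Let $P$ be the partition of $V$ generated by those edges of the trees $X_u$ that belong to $F$. Its classes are connected in $D$. All other edges of these trees belong to $G_S$, so the classes inside $X_u$ form a connected set in the primal graph of $S/P$. The marked edges link these sets as in $W$. Hence $\mathrm{tw}(S/P)\ge\mathrm{tw}(W)>h$, a contradiction. $\square$

**Theorem 4.5.** *The satisfactions of every query of shape $S$ can be counted in time $\tilde O(N^{\mathrm{fw}(S)+1})$. Hence classes of bounded equality width have bounded exponent.*

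*Proof.* By Theorem 3.2 and Lemma 3.3, the count is a sum over polylogarithmically many join instances, each with a primal graph $G_S\cup F$. Apply Proposition 2.3(b) and Lemma 4.4. $\square$

**Example 4.6.** Let $D$ be the $k\times k$ grid, and let the binary join edges run around its boundary. Disjoint connected sets in the grid cannot interleave along the boundary. Apart from isolated vertices, every contraction is thus the quotient of a cycle by a noncrossing partition, which is a cactus. The equality width is at most two, and the exponent is bounded independently of $k$. This holds although the treewidth is at least $k$ and the navigational part shares $4k-4$ variables with the joins.

If we replace $D$ by a complete graph, all quotients of the cycle become contractions. Every connected graph is a quotient of a sufficiently long cycle, so the equality width is then unbounded.

## 5. Hardness Results

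**Lemma 5.1.** *Let $\chi\in\mathbf{Ax}\setminus\{\mathit{Following}\}$. The join problem of any contraction $S/P$ reduces in quasi-linear time, with linear increase in size, to a query of shape $S$ whose navigational atoms use only $\chi$.*

*Proof.* The root of the tree has a child $m_a$ for every value $a$, and $m_a$ has two children $l_a,r_a$ in this order. Put $(a^0,a^1)=(m_a,l_a)$ if $\chi$ is *Child* or one of its closures, and $(a^0,a^1)=(l_a,r_a)$ otherwise. Then $\chi(a^0,b^1)$ holds exactly when $a=b$.

Choose a spanning tree in each class of $P$ and a proper coloring $i:V\to\{0,1\}$ of the resulting forest. Put $\chi(x,y)$ on each forest edge, directed from color $0$ to color $1$. The stored relation on $E\in\mathcal E$ contains $(s([x])^{i(x)})_{x\in E}$ for every tuple $s$ on $E/P$, where $[x]$ is the class of $x$.

The unary relations confine $x$ to nodes of the form $a^{i(x)}$. The navigational atoms then say precisely that all variables of a class represent the same value. $\square$

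**Theorem 5.2.** *Let $\chi\in\mathbf{Ax}\setminus\{\mathit{Following}\}$, and allow only $\chi$ for navigation.*

1. *Under the hyperclique hypothesis, every shape with a cyclic contraction has a query that cannot be evaluated in quasi-linear time.*
2. *Under the clique hypothesis, every class of shapes of bounded arity and unbounded equality width has unbounded exponent.*

*Proof.* Part 1 follows from Lemma 5.1 and Proposition 2.3(c).

For part 2, let $r\ge2$ bound the arity. Given $k$, choose a contraction whose treewidth is large enough for Proposition 2.3(d), and encode $k$-clique on its primal graph. Give each edge of the contraction the relation of all tuples that satisfy the binary constraints inside it. This instance has size $O(n^{2r})$. By Lemma 5.1, a bound $c$ on the exponent of the class would bound the exponent of every $k$-clique problem by $2rc$. $\square$

Together with Section 4, this proves Theorems 1.1 and 1.2.

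**Remark 5.3.** *Following* has to be excluded in part 1. Consider a six-cycle on which stored atoms $R_1,R_2,R_3$ alternate with *Following* atoms. Now $\mathit{Following}(u,v)$ is a single comparison, between the last pre-order number in the subtree of $u$ and the pre-order number of $v$.

For each tuple of $R_1$, choose among the compatible tuples of $R_2$ one that is best for the next comparison. Do the same for $R_3$, and test the last comparison. With sorting and prefix optima this takes time $O(N\log N)$, although the shape contracts to a triangle.

## 6. Beyond Trees

We now replace the tree by a vertex-labeled graph from a class $\mathcal G$. Navigational atoms are first-order formulas, and the relations they define are part of the input. This convention separates the cost of combining atoms from the cost of evaluating a single one.

The class $\mathcal G$ is *hereditary* if it is closed under induced subgraphs. It is *monadically dependent* if there is no first-order formula $\varphi(x,y)$ such that every graph is defined by $\varphi$ on some vertex subset of a labeled member of $\mathcal G$. This property is preserved by first-order transductions, including those that make a fixed number of copies of each vertex. Examples are all nowhere dense classes and all classes of bounded twin-width.

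A *construction sequence* for a graph [Dreier and Toruńczyk 2025] starts at time $0$ with the partition into singletons and with all pairs of distinct vertices unresolved. Each step $t=1,\dots,m$ does one of two things:

- it *merges* two parts, or
- it *resolves* two parts $X,Y$, possibly equal. All unresolved pairs between them are declared edges (a positive step), or all are declared non-edges (a negative step).

At the end all pairs are resolved, in agreement with the graph. Let $R_t$ be the graph of pairs resolved by time $t$. The *radius-$r$ width* is the maximum, over all $t$, of the number of parts at time $t$ that meet a ball of radius $r$ in $R_t$. Dropping resolve steps that resolve nothing gives $m=O(n^2)$ for $n$ vertices.

We use two known results.

**Theorem 6.1** ([Dreier et al. 2026a]; see also [Dreier et al. 2026b]). *Let $\mathcal G$ be monadically dependent and $r$ fixed. Given an $n$-vertex graph from $\mathcal G$, one can compute a construction sequence of radius-$r$ width $n^{o(1)}$ in polynomial time, of degree independent of $\mathcal G$ and $r$.*

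**Theorem 6.2** ([Dreier et al. 2024]). *Let $\mathcal G$ be hereditary and not monadically dependent. There are a first-order formula $\varphi(x,y)$ and a polynomial-time algorithm that, given a graph $H$, computes $B\in\mathcal G$ with $V(H)\subseteq V(B)$ such that $\varphi$, evaluated in $B$, defines $H$ on $V(H)$.*

The proof of Theorem 3.2 guesses one of logarithmically many levels for each navigation edge. Guessing one of $m$ times instead would cost $m^{|D|}$. We therefore turn the times into variables.

A *box* is a triple $\beta=(t,X,Y)$ such that step $t$ resolves $X$ and $Y$, taken in either order. Its *sides* are $X$ and $Y$, and it *contains* the pairs in $X\times Y$. Let $\mathrm{val}(\beta)$ be $1$ for a positive step and $0$ for a negative step. The *weight* of $\beta$ is
$$c(\beta)=\mathrm{val}(\beta)-\mathrm{val}(\beta'),$$
where $\beta'$ is the earliest later box containing all of $X\times Y$. The second term is $0$ if there is no such box.

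Parts only grow, so a later box that contains one pair of $\beta$ contains them all. For distinct vertices $u,v$, the following sum therefore telescopes to the value of the step that resolves $uv$:
$$\sum_{\beta\ni(u,v)}c(\beta)=\begin{cases}1&\text{if $uv$ is an edge,}\\0&\text{otherwise.}\end{cases}\tag{2}$$
Nested rectangles with signs also underlie the signed tree models of Bonnet et al. [2024].

Orient $D$ arbitrarily, and obtain $D'$ by subdividing each edge $e$ with a new variable $z_e$. A *placement* $\theta$ maps $V$ to vertices and each $z_e$, for $e=(x,y)$, to a box containing $(\theta(x),\theta(y))$.

**Lemma 6.3.** *Fix $D$. Given a construction sequence with $n\geq2$ vertices, $m$ steps and radius-$2|D|$ width $w$, the placements are partitioned by the solution sets of $(w\log(n+m))^{O(1)}$ equality systems on nestings of $D'$. The constant depends only on $D$. The systems can be listed in polynomial time per system, of degree independent of $D$.*

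We first derive the theorem and then prove the lemma.

*Proof of Theorem 1.3.* "$\Leftarrow$". If $\mathcal S$ has bounded treewidth, Proposition 2.3(b) applies directly to the given tables.

So let $\mathcal G$ be monadically dependent and $\mathcal S$ of bounded equality width. Fix a query of shape $S\in\mathcal S$. Given a database with vertex set $A$, form a graph $B$ on $V\times A$. Make $(x,u)$ adjacent to $(y,v)$ if $xy$ is a navigation edge and the values $u,v$ satisfy all navigational atoms on it.

For a fixed query these graphs arise from $\mathcal G$ by a transduction, so they form a monadically dependent class. Theorem 6.1 and Lemma 6.3 give $N^{o(1)}$ equality systems that partition the placements in $B$.

Restrict each $x\in V$ to the copy $\{x\}\times A$, which we identify with $A$. Impose the stored atoms and the navigational atoms on one variable. By (2), the number of satisfactions of the query is the sum of $\prod_e c(\theta(z_e))$ over the placements that obey these constraints.

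Let $S'$ be $S$ with $D$ replaced by $D'$ and with singleton edges for the new variables. Up to isolated vertices it has the same contractions as $S$, so $\mathrm{fw}(S')\le p(\mathrm{ew}(S))$ by Lemma 4.4. All domains have size $O(N^2)$. By Lemma 3.3 and Proposition 2.3(b), each system's contribution to the sum can be computed in time $\tilde O(N^{2\,\mathrm{fw}(S')+2})$. The degree of the total running time is thus bounded over $\mathcal S$.

"$\Rightarrow$". Suppose first that $\mathcal S$ has unbounded equality width. By Ramsey's theorem, $\mathcal G$ contains all complete graphs or all edgeless graphs. Take the values of a join instance as the vertices of such a graph, and repeat the proofs of Lemma 5.1 and Theorem 5.2 with $a^0=a^1=a$ and the atom $x=y$.

The remaining case is that $\mathcal S$ has unbounded treewidth and $\mathcal G$ is not monadically dependent. Given $k$, use Proposition 2.3(d) to encode $k$-clique on $G_S\cup D$ for a suitable $S\in\mathcal S$. Make the domains of the variables disjoint. Let $H$ have the values as vertices, with an edge for every pair allowed on a navigation edge.

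Apply Theorem 6.2 to $H$ and put $\varphi$ on all navigation edges. Stored relations enforce the domains and the constraints inside join edges. The reduction, including the table of $\varphi$, takes polynomial time of a degree that depends only on $\mathcal G$ and the arity. A bounded exponent would contradict the clique hypothesis. $\square$

### Proof of Lemma 6.3

Each edge of $D'$ requires a vertex $u$ to lie in a specified side $X$ of a box with some time $t$. We express this requirement as an equation. We then arrange the equations in clusters so that, with little advice, each member of a cluster can compute the value of that cluster's equation. The last step resembles the bound on weak coloring numbers in terms of strong ones [Kierstead and Yang 2003].

*Names and witnesses.* Initially the part $\{u\}$ has the name $u$. In a merge, the union inherits the name of the larger part, with ties broken arbitrarily, and the other name dies. Let $\mathrm{last}(b)\le m$ be the last time at which the name $b$ is alive.

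An *entry* of a vertex $u$ is a pair $(b,a)$, where $a$ is the first time at which the part of $u$ has the name $b$. Its part keeps this name until $\mathrm{last}(b)$. Each change of name at least doubles the size of the part, so $u$ has at most $1+\log_2 n$ entries.

Let the side $X$ have the name $b$ at time $t$. Then $u\in X$ if and only if $u$ has an entry $(b,a)$ with $a<t$. The case $a=t$ cannot occur, because $t$ is a resolve step. If the entry exists, it is unique. Let $I$ then be the smallest dyadic interval $[i2^j,(i+1)2^j-1]$ containing $a$ and $t$, so that $a$ lies in its left half and $t$ in its right half. We use only dyadic intervals inside the smallest one that contains $[0,m]$.

Call $\omega=(b,I)$ the *witness* of the edge, and define its *rank* by
$$\tau(\omega)=\min\{\mathrm{last}(b),\ \max I\}.$$
We have $t\le\tau(\omega)\le m$.

The *kind* of the edge consists of the length of $I$ and the position of $(b,a)$ among the entries of $u$. Once the kind is fixed, each end of the edge computes a *direct candidate* for the witness from its own value. The vertex uses the name and time of the specified entry. The box uses the name of the specified side and its own time.

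The requirement holds with the given kind if and only if the two direct candidates agree and two unary conditions hold. These are that the entry exists and its time lies in the left half of its interval, and that the time of the box lies in the right half of its interval.

*Clusters.* An *elimination forest* on the edges of $D'$ is built as follows. In each connected component of the edge set choose a root edge, delete it, and continue with the components of the remaining edges, whose roots become its children. Let $K_e$ be the connected edge set in which $e$ was chosen, and let $C_e$ be its vertex set. Three facts follow directly from the construction.

- The sets $C_e$, together with the singletons, form a nesting of $D'$.
- If $e'$ is the parent of $e$, then $e'$ has an end in $C_e$.
- For a non-isolated variable $z$, the edges $e$ with $z\in C_e$ form a path up to a root, the *chain* of $z$. Its lowest edge is incident with $z$, and it contains every edge incident with $z$.

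For a placement, order the edges by the ranks of their witnesses, with a fixed rule for ties. There is exactly one elimination forest in which each parent is greater than its children, namely the one that always chooses the greatest available edge. We call it the forest of the placement.

*Short lists.* Associate with each value $v$ an *anchor*: the vertex itself, or a fixed vertex in a side of the box. For a time $\sigma$, consider the at most $w$ parts at time $\sigma$ that meet the ball of radius $2|D|$ around this anchor in $R_\sigma$. Let $\mathcal L(v,\sigma)$ list, in sorted order and without repetition, all pairs $(b,I)$ with $I$ dyadic such that, for one of these parts $Z$,

- $Z$ has the name $b$ at time $\sigma$, and $\sigma\in I$; or
- the vertices of $Z$ have an entry $(b,a)$ with $a>\sigma$ and $a\in I$.

All vertices of $Z$ have the same entries after time $\sigma$. The list therefore has at most
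$$M=w\,(1+\log_2 n)(2+\log_2 m)$$
elements.

**Claim.** *Let $\theta$ be a placement, let $e'$ be the parent of $e$ in its forest, and let $z\in C_e$. Then $\omega_{e'}\in\mathcal L(\theta(z),\tau(\omega_e))$.*

Put $\sigma=\tau(\omega_e)$. All edges of $K_e$ have rank at most $\sigma$, so every box assigned to a variable of $C_e$ has time at most $\sigma$. The union of the sides of such a box has diameter at most two in $R_\sigma$. A path in $K_e$ passes through at most $|D|$ box variables. Hence the ball around the anchor of $\theta(z)$ contains all vertices, and both sides of all boxes, assigned to variables of $C_e$.

Write $\omega_{e'}=(b,I)$. Its rank is at least $\sigma$, so $b$ is alive at time $\sigma$ and $\max I\ge\sigma$. Consider an end of $e'$ in $C_e$.

If this end is assigned a box, its time $t$ satisfies $t\le\sigma$ and $t\in I$, so $\sigma\in I$. The side specified by $e'$ has the name $b$ at time $t$. It therefore lies in the part named $b$ at time $\sigma$, and that part meets the ball. The first clause puts $(b,I)$ on the list.

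If this end is assigned a vertex $u$, let $(b,a)$ be its entry, so that $a\in I$. When $a\le\sigma$, we have $\sigma\in I$, and the part of $u$ has the name $b$ at time $\sigma$. The first clause applies again. When $a>\sigma$, the second clause applies. This proves the claim.

*The systems.* A system is specified by

1. a kind for every edge,
2. an elimination forest, and
3. a position in $\{1,\dots,\lfloor M\rfloor\}$ for every variable $z$ and every edge of its chain other than the lowest.

There are $(w\log(n+m))^{O(1)}$ specifications.

Given a specification and a value $v$ of $z$, we compute a candidate $\omega_e^z(v)$ for every edge $e$ of the chain of $z$. For the lowest edge, take the direct candidate. Passing from $e$ to its parent, take the element at the specified position of $\mathcal L(v,\tau(\omega_e^z(v)))$.

Let $U_z$ consist of the values $v$ for which

- the unary conditions of the kinds hold and all specified list positions exist,
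- $\omega_e^z(v)$ equals the direct candidate for every edge $e$ incident with $z$, and
- the edges increase along the chain when ordered by the ranks of these candidates and the rule for ties.

Isolated variables are unrestricted. For a cluster $C$ with several elements and $z\in C$, let $g_{C,z}(v)$ be the tuple of all $\omega_e^z(v)$ with $C_e=C$.

By the claim and induction along the chains, a placement solves the system given by its own kinds, its own forest, and the positions of its witnesses.

Conversely, let $\theta$ solve some system. Both ends of an edge $e$ lie in $C_e$, so their direct candidates agree. Hence $\theta$ is a placement with the specified kinds, and $\omega_e^z(\theta(z))$ is its true witness for every $z\in C_e$. Each parent and child occur together on some chain, so the specified forest is the forest of $\theta$. The lists have no repetitions, so the positions are determined by $\theta$ as well. Every placement thus solves exactly one system.

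Finally, a variable has at most $n+2m$ values. For each value we compute at most $2|D|$ lists, each by a breadth-first search in some $R_\sigma$. This takes polynomial time of degree independent of $D$. $\square$
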